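# Orientation and the Exact Speed of Convergence of Nonparametric Efficiency Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ units with $p$ inputs and $q$ outputs in a bounded part of a convex, freely disposable technology that allows inaction, with enough probability mass near the frontier. We determine, up to constant factors, the minimax expected number of units whose efficiency score is wrong by more than a small tolerance $t$. The result covers both orientations and all degrees of smoothness in inputs and in outputs, except for one borderline case (input orientation, a single output, no smoothness in it).

The two orientations are not equivalent. Without smoothness, output-oriented DEA with the origin added errs on $O(t^{-(p+q+1)/2})$ units on average, however large $n$ is. For input scores, with $q\ge2$ and a bounded output density, the minimax number is of order $\min\{n,\ n^{(q-1)/(q+1)}t^{-(p+q+1)/(q+1)}\}$, and DEA attains it. This penalty vanishes exactly when the Hölder smoothness in outputs exceeds $1-1/q$.

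## 1 Introduction

Since Farrell (1957) and Charnes, Cooper and Rhodes (1978), Data Envelopment Analysis (DEA) has been used to attach an efficiency score to every unit of a sample. The analyst chooses whether to contract inputs or to expand outputs, and would like to know how many of the reported scores can be trusted.

Banker (1993) and Korostelev, Simar and Tsybakov (1995a, 1995b) studied the case of a single output. Kneip, Park and Simar (1996) turned to $p$ inputs and $q$ outputs. They bounded the error at a fixed point in terms of the smoothness $\gamma$ of the frontier in outputs and its smoothness $\nu$ in inputs. Their bounds depended on the orientation, but came without lower bounds.

For smooth frontiers, later work established the rate $n^{-2/(p+q+1)}$, which is the same in both orientations (Kneip, Park and Simar, 1998; Kneip, Simar and Wilson, 2008, 2015; see Simar and Wilson, 2026, for a survey). The same rate is minimax for estimating an arbitrary convex support in volume from uniform data (Brunel, 2013). Smooth boundaries without shape restrictions are treated by Härdle, Park and Tsybakov (1995) and Jirak, Meister and Reiß (2014). These results suggest that orientation has no bearing on statistical accuracy.

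We show that it has. We count the sample units whose score is wrong by more than $t$, rather than fixing an evaluation point. The model has bounded data, a convex and freely disposable technology containing the origin, and probability mass near the frontier. We find the minimax order of the count jointly in $n$, $t$ and a possibly infinite bound on the output density. This is done for all $p,q,\gamma,\nu$, apart from the input-oriented case $q=1$, $\gamma=0$. Three consequences stand out.

* Without smoothness and with $q\ge2$, there are uniform distributions on convex bodies under which DEA misjudges a bounded expected number of output scores, while any estimator misjudges polynomially many input scores in the worst case.
* The input orientation carries a penalty if and only if $\gamma\le1-1/q$. Smoothness in inputs does not remove it.
* Without smoothness, DEA is minimax at all small tolerances simultaneously: for output scores when the origin is added, and for input scores when $q\ge2$.

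The closest earlier phenomenon comes from convex regression. Gao and Wellner (2017) showed that the $L_r$ entropy of bounded convex functions can be larger on a ball than on a polytope, and Han and Wellner (2016) deduced that regression rates depend on the shape of the domain. Our penalty also comes from a curved boundary. To evaluate it we prove a sup-norm entropy bound, on an arbitrary convex body, for convex functions that are Lipschitz in some variables and only Hölder or bounded in the others.

Section 2 fixes notation and Section 3 describes the model. Section 4 states and proves the theorems, and Section 5 concludes.

## 2 Production Sets and DEA Estimators

### 2.1 The Frontier Model

A *technology* is a closed convex set $\Psi\subset\mathbb R_+^{p+q}$ with free disposal: if $(x,y)\in\Psi$, $x'\ge x$ and $0\le y'\le y$, then $(x',y')\in\Psi$. The input and output scores are

$$\theta(x,y)=\inf\{\theta\ge0:(\theta x,y)\in\Psi\},\qquad \lambda(x,y)=\sup\{\lambda\ge0:(x,\lambda y)\in\Psi\}.\tag{2.1}$$

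The function $\theta(x,\cdot)$ is convex and $\lambda(\cdot,y)$ is concave. If $0\in\Psi$, feasible plans can be scaled down. Then $\lambda\le1/\theta$ on $\Psi$, and

$$\lambda(rx,y)\le r\lambda(x,y)\qquad(r\ge1).\tag{2.2}$$

There is no corresponding upper bound for $\theta(x,ry)$. Near capacity, a little more output may require much more input. This is the source of the asymmetry.

### 2.2 The DEA Approach

Given observations $(X_i,Y_i)$, $i=1,\dots,n$, put

$$\widehat\Psi=\Big\{(x,y)\in\mathbb R_+^{p+q}:\ x\ge\sum_i\alpha_iX_i,\ \ y\le\sum_i\alpha_iY_i\ \text{ for some }\alpha_i\ge0,\ \sum_i\alpha_i\le1\Big\}.\tag{2.3}$$

This is the smallest technology containing the data and the origin. Requiring $\sum_i\alpha_i=1$ gives the variable returns version, which omits the origin. DEA scores are obtained by using either set in (2.1), and each is the value of a linear program.

For any estimator of the $n$ scores in a given orientation, let

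$$N(t)=\#\{i:\text{ the estimated and true scores of unit }i\text{ differ by more than }t\}.\tag{2.4}$$

The mean $r$-th power of the errors equals $n^{-1}\int_0^\infty rt^{r-1}N(t)\,dt$.

## 3 The Statistical Model

Fix $K>1$, $H\ge1$, $\Lambda\in[1,\infty]$ and $\gamma,\nu\ge0$, and write $I=[1/K,K]$. The *input model* consists of the following assumptions.

**Assumption A1.** *$\Psi$ is a technology and $0\in\Psi$.*

**Assumption A2.** *The $(X_i,Y_i)$ are i.i.d. in $\Psi\cap I^{p+q}$, and $\theta(X_i,Y_i)\ge1/K$.*

**Assumption A3.** *$Y_i$ has a density bounded by $\Lambda$.*

When $\Lambda=\infty$ the density is arbitrary. It need not be bounded below, and the law of the input mix is unrestricted. Let $\mathcal D$ be the convex hull of the support of $Y_i$. This set is unknown.

**Assumption A4.** *Given $Y_i$ and the direction of $X_i$, the event $|\theta(X_i,Y_i)-1|\le s$ has probability at least $s/K$, for $0<s\le1$.*

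For $s>0$, the $C^s$ norm is the usual Hölder norm. It bounds the derivatives of order at most $\lceil s\rceil-1$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones.

**Assumption A5.** *If $\gamma>0$, then $\|\theta(x,\cdot)\|_{C^\gamma(\mathcal D)}\le H$ for all $x\in I^p$.*

**Assumption A6.** *If $\nu>0$, then $\|\theta(\cdot,y)\|_{C^\nu(I^p)}\le H$ for all $y\in\mathcal D$.*

This is a version of the model of Kneip, Park and Simar (1996), with inaction added and with uniform constants, as minimax statements require.

The *output model* keeps A1 and A2 and drops A3. In A4–A6, $\lambda$ replaces $\theta$ and $I^q$ replaces $\mathcal D$, and the conditioning is on $X_i$ and the direction of $Y_i$. Thus $\gamma$ always refers to outputs and $\nu$ to inputs.

## 4 The Convergence Theorems

### 4.1 Statements

Put $\bar\gamma=\max(\gamma,2)$, $\bar\nu=\max(\nu,2)$ and

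$$T=\begin{cases}t^{-1-(p-1)/\bar\nu-q/\bar\gamma}&\text{in the input model,}\\ t^{-1-p/\bar\nu-(q-1)/\bar\gamma}&\text{in the output model.}\end{cases}\tag{4.1}$$

In the output model let $\Phi=1$. In the input model let $\kappa=(q-1-q\gamma)/2$ and

$$\Phi=\begin{cases}1&\text{if }\kappa<0,\\ \log(e+S)&\text{if }\kappa=0,\\ (1+S)^\kappa&\text{if }\kappa>0,\end{cases}\qquad S=\min\Big\{\Big(\frac{\Lambda n}{T}\Big)^{1/(1+\kappa)},\ t^{-1/\gamma}\Big\}.\tag{4.2}$$

The quantity $S$ is needed only for $\kappa\ge0$, and $t^{-1/0}$ means $\infty$. Note that $\kappa<0$ exactly when $\gamma>1-1/q$.

Positive constants $c,C,t_0$ depend only on $p,q,\gamma,\nu,K,H$, and $\asymp$ denotes equality up to such constants. "Large model constants" means that $K$, and then $H$ and $\Lambda$, exceed thresholds that do not depend on $n$ or $t$.

**Theorem 1.** *Consider either model.*

*(1) There is an estimator, not depending on $t$ or $\Lambda$, such that for all $n$, all $0<t\le1$ and all distributions in the model,*
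$$E\,N(t)\le C\min\{n,\ T\Phi\}.$$

*(2) For large model constants, all $n$ and all $0<t\le t_0$, every estimator satisfies*
$$\sup E\,N(t)\ge c\min\{n,\ T\Phi\},$$
*where the supremum is over the model. There is one exception: in the input model with $q=1$ and $\gamma=0$, this bound is asserted with $\min(\Phi,1/t)^{1/2}$ in place of $\Phi$.*

The estimator in (1) is a theoretical construction. When no smoothness is assumed, DEA does as well.

**Theorem 2.** *Let $\gamma=\nu=0$ and $0<t\le1$.*

*(1) In the output model, the DEA estimator (2.3) satisfies $E\,N(t)\le Ct^{-(p+q+1)/2}$ for all $n$.*

*(2) In the input model, both DEA estimators satisfy $E\,N(t)\le C\min\{n,T\Phi\}$. For $q\ge2$ and fixed $\Lambda<\infty$, this is of order*
$$\min\big\{n,\ n^{(q-1)/(q+1)}\,t^{-(p+q+1)/(q+1)}\big\}.\tag{4.3}$$

*(3) Let $q\ge2$ and $t\le t_0$, with large model constants. Every estimator of the input scores has $\sup E\,N(t)$ at least $c$ times (4.3), even when the supremum runs only over uniform distributions on convex bodies that belong to both models.*

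**Corollary.** *For large model constants, the following are the minimax orders of the expected mean errors over the sample units.*

*(1) Mean absolute error. In the output model the order is $n^{-1/(1+p/\bar\nu+(q-1)/\bar\gamma)}$. In the input model with $\Lambda=\infty$ and $\gamma>0$, it is $n^{-1/(1+D)}$, where*
$$D=\frac{p-1}{\bar\nu}+\max\Big\{\frac q{\bar\gamma},\ \frac{q-1}{2\gamma}\Big\},$$
*except that $n/\log n$ replaces $n$ when $\gamma=1-1/q$. If $\Lambda=\infty$, $\gamma=0$ and $q\ge2$, no estimator of the input scores is uniformly consistent.*

*(2) Let $\gamma=\nu=0$, $p\le q$ and $p+q\ge4$, with $\Lambda<\infty$ fixed. The mean absolute error has order $n^{-2/(p+q+1)}$ in both models. The mean squared error has order $n^{-4/(p+q+1)}$ for output scores, and the larger order $n^{-2/(q+1)}$ for input scores.*

For example, with two inputs and two outputs, the mean squared errors in (2) are $n^{-4/5}$ and $n^{-2/3}$.

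We record two properties of $T\Phi$. First, it changes by a bounded factor when $t$ is multiplied by a constant. Second, with subscripts indicating the tolerance, $S_s\le(T_t/T_s)^{1/(1+\kappa)}S_t$ for $s\ge t$, and hence

$$T_s\Phi_s\le C(t/s)^c\,T_t\Phi_t\qquad(t\le s\le1).\tag{4.4}$$

### 4.2 Convex Functions near a Curved Boundary

The *entropy* of a class of functions at scale $t$ on a set $E$ is the logarithm of the least number of parts, of sup-norm diameter at most $t$ on $E$, into which the class can be split. We use the following known bounds, for $t\le1/2$.

**(E1)** (Bronshtein, 1976; see also Guntuboyina and Sen, 2013.) Uniformly bounded, uniformly Lipschitz convex functions on a cube of $\mathbb R^m$ have entropy at most $Ct^{-m/2}$. Compact convex subsets of a cube have Hausdorff entropy at most $Ct^{-(m-1)/2}$ if $m\ge2$, and $C\log(1/t)$ if $m=1$.

**(E2)** (van der Vaart and Wellner, 1996, Theorem 2.7.1.) A ball of $C^s(V)$ has entropy at most $Ct^{-m/s}$, uniformly over convex bodies $V$ in a fixed cube of $\mathbb R^m$.

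The first bound has an affine invariant form.

**(E3)** Let $E\subset\mathbb R^m$ be bounded, $m\ge1$. Consider all suprema of affine functions that are each bounded in absolute value by $h$ on $E$. Their entropy on $E$ at scale $t\le h$ is at most $C(h/t)^{m/2}$.

Indeed, by John's theorem we may assume that the closed convex hull of $E$ lies between concentric balls of radii $1$ and $m$ in its affine hull. The affine functions then have slope at most $h$, and (E1) applies.

**Lemma 1.** *Let $U$ be a fixed cube in $\mathbb R^k$, $k\ge0$. Let $V\subset\mathbb R^q$ be a convex body lying between the balls of radii $1$ and $q$ about the origin, and let $0\le\gamma\le1$. Let $\mathcal F$ consist of the convex functions $f(u,y)$ on $\mathbb R^k\times V$ that are 1-Lipschitz in $u$, are bounded in absolute value by $1$ on $U\times V$ and, if $\gamma>0$, satisfy $|f(u,y)-f(u,y')|\le|y-y'|^\gamma$.*

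*For an integer $J\ge1$ and $t\le2^{-\gamma J}$, the entropy of $\mathcal F$ at scale $t$ on $U\times(1-2^{-J})V$ is at most*
$$C\,t^{-(k+q)/2}\sum_{j=1}^J2^{\kappa j},\qquad \kappa=\frac{q-1-q\gamma}2.\tag{4.5}$$

**Proof.** On $U\times\frac12V$ the subgradients are bounded, so (E3) settles $J=1$. We now refine the partition one shell at a time.

Let $2\le j\le J$, $\delta=2^{-j}$ and $h=\delta^\gamma\ge t$. Fix a part of diameter at most $t$ on $U\times(1-2\delta)V$, and a member $f_0$ of it. By the Hölder condition, or by boundedness if $\gamma=0$, each $f$ in the part satisfies

$$|f-f_0|\le Ch\quad\text{on }\Omega=U\times V.\tag{4.6}$$

*Supporting planes.* Take such an $f$ and a point $z=(u,y)\in\Omega$ with $y\in(1-\delta)V\setminus(1-2\delta)V$. Let $\ell$ be an affine function supporting $f$ at $z$, with gradient $(w,s)$. Then $|w|\le1$. Also $|s|\le2h/\delta$, because $V$ contains the ball of radius $\delta$ about $y$.

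Separating $y$ from $(1-2\delta)V$ gives a unit vector $e$ with $\langle e,y'-y\rangle\le2q\delta$ for all $y'\in V$. Choose $r\in[0,2q+5]$ so that

$$|y+(\delta/h)s+re|=q+3,\tag{4.7}$$

and put $g=(w,\ s+r(h/\delta)e)$. For all $z'\in\Omega$,

$$f(z')-f(z)-\langle g,z'-z\rangle\ \ge\ (f-\ell)(z')-Ch.\tag{4.8}$$

Since $f\ge\ell$, (4.6) gives a constant $C_1$ such that

$$f_0(z')-f_0(z)-\langle g,z'-z\rangle\ge-C_1h\qquad\text{for all }z'\in\Omega.\tag{4.9}$$

*Addresses.* Call any pair $(z,g)\in\Omega\times\mathbb R^{k+q}$ that satisfies (4.9) *admissible*. This notion depends on $f_0$ but not on $f$. With $z=(u,y)$ and $g=(g_u,g_y)$, give the pair the address

$$\Big(\frac{u+g_u}{\sqrt h},\ \frac{y+(\delta/h)g_y}{\sqrt\delta}\Big).$$

Adding position to slope is the device of Dudley (1974) and Bronshtein (1976). The tilt (4.7) saves one further dimension, since it places the second block on a sphere. The addresses of all pairs constructed above therefore lie in at most $Ch^{-k/2}\delta^{-(q-1)/2}$ unit cubes.

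Let two admissible pairs have addresses in the same cube $Q$. The inequality $\langle a,b\rangle\le|a+b|^2/4$, applied to each block, gives $\langle g'-g,z'-z\rangle\le Ch$. This inner product is the sum of the left side of (4.9) and the same expression with the two pairs exchanged. Both terms are at least $-C_1h$, so

$$|f_0(z')-f_0(z)-\langle g,z'-z\rangle|\le Ch.\tag{4.10}$$

*Refinement.* Let $E_Q$ be the set of positions $z$ of admissible pairs with address in $Q$. Fixing one such pair in (4.10) gives an affine function $\ell_Q$ with $|f_0-\ell_Q|\le Ch$ on $E_Q$. Neither $E_Q$ nor $\ell_Q$ depends on $f$.

Suppose a supporting function $\ell$ of $f$ led to an address in $Q$. Then (4.6), (4.8) and (4.10) give $0\le f-\ell\le Ch$ on $E_Q$, and hence $|\ell-\ell_Q|\le Ch$ there. Let $f_Q\le f$ be the supremum of these $\ell$. By (E3), the functions $f_Q$ fall into at most $\exp\{C(h/t)^{(k+q)/2}\}$ classes of diameter $t$ on $E_Q$, with one more class for the case where there is no such $\ell$.

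Refine the part by recording this class for every $Q$. Let $f$ and $f'$ have the same record, and let $z$ lie in the shell. For the cube $Q$ obtained from $f$ at $z$, we have $z\in E_Q$ and

$$f(z)=f_Q(z)\le f'_Q(z)+t\le f'(z)+t.$$

By symmetry, the new parts have diameter at most $t$ on the shell as well. The refinement adds at most

$$Ch^{-k/2}\delta^{-(q-1)/2}(h/t)^{(k+q)/2}=C\delta^{-\kappa}t^{-(k+q)/2}$$

to the entropy. Summing over $j$ proves (4.5). ∎

If $\gamma>0$ and $J$ is the largest permitted value, the Hölder condition shows that the parts have diameter at most $Ct$ on all of $U\times V$.

Higher smoothness will enter through the following fact.

**(E4)** Suppose the functions $f(v,w)$ of a class have bounded $C^s$ norm in $v$, on a convex body $V$ in a fixed cube of $\mathbb R^m$. Suppose the class of all slices $f(v,\cdot)$ has entropy at most $\mathcal H$ at scale $t$ on a set $E$. Then the class has entropy at most $Ct^{-m/s}\mathcal H$ at scale $Ct$ on $V\times E$.

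To see this, cut $V$ by cubes of side $t^{1/s}$. On each piece, $f(\cdot,w)$ is within $Ct$ of a polynomial of degree less than $s$. The restrictions of these polynomials to the piece form a space of dimension $d\le C$. Choose $d$ nodes in the piece that maximize the absolute evaluation determinant. By Cramer's rule, each polynomial is bounded on the piece by $d$ times its largest absolute value at the nodes. It is therefore enough to record the class of the slice at every node.

### 4.3 Proof of the Upper Bounds

In the input model put $\omega_i=\|X_i\|_\infty$ and $X_i^\circ=KX_i/\omega_i$, which lies on one of the $p$ upper faces of $I^p$. The *design* is $(X_i^\circ,Y_i)_{i\le n}$. A technology with score function $\theta'$ determines a vector $b$ by $b_i=K\theta'(X_i^\circ,Y_i)$.

In the output model put $\omega_i=-\|Y_i\|_\infty$ and $Y_i^\circ=KY_i/|\omega_i|$. The design is $(X_i,Y_i^\circ)_{i\le n}$, and $b_i=-K\lambda'(X_i,Y_i^\circ)$.

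In both cases the score of unit $i$ is $b_i/\omega_i$. It therefore suffices to estimate the true vector $b^*$. Given the design, the $\omega_i$ are independent, and A4 gives

$$\omega_i\ge b_i^*,\qquad P(\omega_i\le b_i^*+t\mid\text{design})\ge t/K^2.\tag{4.11}$$

We may assume $n>q$, $t\le1/2$ and $\Phi<\infty$. In the input model, the convex hull $\widehat{\mathcal D}$ of the $Y_i$ then has interior points almost surely. Call a technology *eligible* if:

* in the input model, it contains $(K\mathbf 1,y)$ for all $y\in\widehat{\mathcal D}$, and satisfies A5 and A6 with $\widehat{\mathcal D}$ in place of $\mathcal D$;
* in the output model, it contains the origin, has $\lambda'\le K^5$ on $I^{p+q}$, and satisfies A5 and A6.

The true technology is eligible, by A2 and (2.2). When $\gamma=\nu=0$, so are the DEA estimators named in Theorem 2.

**Lemma 2.** *There is a countable family of candidate vectors $a\in\mathbb R^n$, with weights $L(a)$ satisfying $\sum_a e^{-L(a)}\le1$, which depends on $t$ and the design but not on $\Lambda$, and has the following property. For the vector $b$ of any eligible technology, some candidate $a\le b$ satisfies*
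$$\#\{i:a_i<b_i-t\}+L(a)/t\le B,$$
*where $B$ is a function of the design with $E\,B\le CT\Phi$.*

**Proof.** We construct partitions of the eligible technologies in which the vectors $b$ of a part differ by at most $Ct$, except at certain discarded units. Replacing $t$ by $t/C$ makes the differences at most $t$.

Each part yields a candidate: the coordinatewise infimum of its vectors, set to $0$ at the discarded units. Units are discarded only in the input model, where $b\ge0$. The partitions are indexed by $J\ge0$, with $J=0$ for one that discards nothing. We let $L(a)$ be the logarithm of the number of parts plus $2\log(J+2)$.[^1]

*(i) Input model, with $\gamma\le2$ and either $\nu\le2$ or $p=1$.* Eligibility gives $\theta'\le K^2$ on $I^p\times\widehat{\mathcal D}$. For $u\in\mathbb R^p$ and $y\in\widehat{\mathcal D}$ put

$$\varphi(u,y)=\min_{x\in I^p}\ \max_j\{\theta'(x,y)x_j-u_j\}.\tag{4.12}$$

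Equivalently, minimize $\max_j(x_j-u_j)$ over feasible $(x,y)$ with $x$ in the convex cone generated by $I^p$. Hence $\varphi$ is jointly convex. It is 1-Lipschitz in $u$ and, if $\gamma>0$, Hölder of exponent $\min(\gamma,1)$ in $y$. Also $\varphi(u+r\mathbf 1,y)=\varphi(u,y)-r$.

Suppose the functions $\varphi_1,\varphi_2$ of two technologies differ by at most $t$ on $U\times\{y\}$, where $U=\{u:u_1=0,\ \|u\|_\infty\le K^3\}$. For $x\in I^p$ we have $\varphi_1(\theta_1x,y)\le0$, so $\varphi_2(\theta_1x,y)\le t$. Thus $(\theta_1x+t\mathbf 1,y)$ is feasible for the second technology, and $\theta_2\le\theta_1+Kt$. It is therefore enough to partition the functions $\varphi$.

Put $\widehat{\mathcal D}$ in John's position. The map back to the original coordinates has bounded norm, so the Hölder bound survives. After division by a constant, Lemma 1 applies with $k=p-1$.

If $\kappa<0$, or if $S=t^{-1/\gamma}$, take the largest permitted $J$ in Lemma 1 and discard nothing. The entropy is at most $CtT\Phi$.

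Otherwise use $J=\max(1,\lfloor\log_2S\rfloor)$ and $\delta=2^{-J}$, and discard the units outside the shrunken body. (The family includes the partitions for all permitted $J$, so it does not depend on $\Lambda$.) The entropy is again at most $CtT\Phi$, as is $\log(J+2)$.

It remains to count the discarded units. They lie within $C\delta$ of $\partial\widehat{\mathcal D}$, and hence within $C\delta$ of the boundary of some member of a fixed Hausdorff $\delta$-net of convex sets. Each such neighbourhood has probability at most $C\Lambda\delta$. The maximum of $m$ binomial variables with means at most $\mu$ has expectation at most $(e-1)\mu+\log m$. By (E1), the expected number discarded is at most

$$C\Lambda n\delta+C\delta^{-(q-1)/2}+C\log(1/\delta)\le CT\Phi.$$

Here we used $\Lambda n=TS^{1+\kappa}$ and $\delta^{-(q-1)/2}\le\delta^{-\kappa}t^{-q/2}$.

*(ii) Input model, with $\gamma\le2<\nu$ and $p\ge2$.* Apply (E4) in $x$ on each upper face of $I^p$. The slices $\theta'(x,\cdot)$ are convex, so Lemma 1 applies with $k=0$. With the same $J$ and discarded units as in (i), the entropy is at most $Ct^{-(p-1)/\nu}t^{-q/2}\Phi=CtT\Phi$.

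*(iii) Input model, with $\gamma>2$.* If $p=1$, use (E2) on $\widehat{\mathcal D}$. If $p\ge2$, apply (E4) in $y$. The slices have entropy at most $Ct^{-(p-1)/\bar\nu}$ on the faces, by (E2) if $\nu>2$, and by (E1) and (4.12) otherwise. The total is at most $CtT$.

*(iv) Output model.* Suppose two eligible technologies, intersected with $[0,K^6]^{p+q}$, are at Hausdorff distance at most $t$. Free disposal and (2.2) give $\lambda_2\ge(\lambda_1-Kt)/(1+Kt)$ on $I^{p+q}$, and symmetrically. By (E1) the entropy is at most $Ct^{-(p+q-1)/2}$. This equals $CtT$ if $\nu\le2$ and either $\gamma\le2$ or $q=1$.

If $\nu\le2<\gamma$ and $q\ge2$, apply (E4) in $y$ on the upper faces of $I^q$. The slices $\lambda'(\cdot,y)$ are concave, and Lipschitz by (2.2), so (E1) applies to them.

If $\nu>2$ and $q=1$, use (E2). If $\nu>2$ and $q\ge2$, apply (E4) in $x$. The slices have entropy at most $Ct^{-(q-1)/\bar\gamma}$ on the faces, by (E2) if $\gamma>2$, and otherwise by (E1) for the output sets $\{y\in[0,K^6]^q:(x,y)\text{ is feasible}\}$. In each case the total is at most $CtT$. ∎

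**Proof of Theorem 1(1).** Estimation of boundaries over nets goes back to Mammen and Tsybakov (1995). The comparisons below are in the spirit of Goldenshluger and Lepski (2011).

Fix $t$ and condition on the design. Call a candidate *compatible* if $a_i\le\omega_i$ for all $i$. Put $\mathrm{pen}(a)=K^2L(a)/t$ and

$$Z=\sup_{a\text{ compatible}}\big[\#\{i:a_i>b_i^*+t\}-\mathrm{pen}(a)\big]_+.\tag{4.13}$$

By (4.11), a candidate that exceeds $b^*+t$ at $m$ units is compatible with probability at most $e^{-mt/K^2}$. A union bound gives $P(Z>z)\le e^{-zt/K^2}$, so $EZ\le K^2/t$.

Choose a compatible $\hat a$ that minimizes, to within $1$,

$$\mathrm{crit}(a)=\mathrm{pen}(a)+\sup_{a'\text{ compatible}}\big[\#\{i:a_i'>a_i+2t\}-\mathrm{pen}(a')\big].$$

Let $a^\circ\le b^*$ be the candidate given by Lemma 2, and let $m^\circ=\#\{i:a_i^\circ<b_i^*-t\}$. Then $a^\circ$ is compatible and $\mathrm{crit}(a^\circ)\le\mathrm{pen}(a^\circ)+m^\circ+Z$. Consequently

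$$\begin{aligned}\#\{i:|\hat a_i-b_i^*|>3t\}&\le Z+\mathrm{pen}(\hat a)+\#\{i:a_i^\circ>\hat a_i+2t\}+m^\circ\\&\le Z+\mathrm{crit}(\hat a)+\mathrm{pen}(a^\circ)+m^\circ\\&\le2\{Z+\mathrm{pen}(a^\circ)+m^\circ\}+1.\end{aligned}\tag{4.14}$$

The expectation of the last line is at most $CT\Phi$.

To remove the dependence on $t$, compute $\hat a^{(s)}$ for $s=1/2,1/4,\dots$ and form the closed intervals $\hat a_i^{(s)}\pm3s$. For each unit $i$, take a point common to the longest initial run of these intervals that has a common point.

If $t$ is dyadic and all intervals with $s\ge t$ contain $b_i^*$, this point is within $6t$ of $b_i^*$. By (4.14) and (4.4), the expected number of other units is at most $C\sum_{s\ge t}T_s\Phi_s\le CT_t\Phi_t$. Divide by $\omega_i$, clip the result to $[0,K]$, and rescale $t$. Since $N(t)\le n$, the proof is complete. ∎

**Proof of Theorem 2(1) and (2).** The DEA technology contains the data and is contained in $\Psi$. Its vector $\hat b$ therefore satisfies $b^*\le\hat b\le\omega$. Lemma 2, applied to $\hat b$, gives a compatible candidate $a$, and

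$$\#\{i:\hat b_i>b_i^*+2t\}\le\#\{i:a_i<\hat b_i-t\}+\mathrm{pen}(a)+Z\le K^2B+Z.$$

Take expectations and rescale $t$. Formula (4.3) follows by putting $\kappa=(q-1)/2$ in (4.2). ∎

### 4.4 Proof of the Lower Bounds

We use the hypercube method of Assouad (1983). For $t\le1/4$ we bound $E\,N(ct)$ from below, which suffices after rescaling $t$.

*A technology with a steep input requirement.* Let $\Delta$ be a finite set of numbers $\delta=2^{-j}$, $j\ge2$, with weights $h_\delta\in[t,1]$ of bounded sum. Put

$$A(x)=(x_1\cdots x_p)^{1/(2p)},\qquad\psi(s)=s+\sum_{\delta\in\Delta}h_\delta s^{1/\delta},\qquad F_0(x,y)=\psi(|y|^2)-A(x).$$

The set $\Psi_0=\{F_0\le0\}$ satisfies A1. We choose $\Delta$ and the weights as follows.

| Case | $\Delta$ | $h_\delta$ |
|---|---|---|
| $\kappa<0$ | $\{1/4\}$ | $1$ |
| $\kappa>0$ | the least dyadic $\delta\ge1/S$, or $1/4$ if that is smaller | $\delta^\gamma$ |
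| $\kappa=0<\gamma$ | $1/4$ and all dyadic $\delta\in[1/S,1/4]$ | $\delta^\gamma$ |
| $q=1$, $\gamma=0$ | as in the previous row, keeping at most $1/t$ values | $1/\#\Delta$ |

If $S=\infty$, the result follows from the finite case by letting $\Lambda$ grow.

*Perturbations.* Use the coordinates

$$(x_j/x_1)_{j\ge2},\qquad(y_j/y_1)_{j\ge2},\qquad1-|y|^2.$$

Layer $\delta$ is the box $[1,2]^{p-1}\times[1,2]^{q-1}\times[\delta,2\delta]$. Write $h=h_\delta$, $\tau=t^{1/\bar\nu}$ and $\rho=(t/h)^{1/\bar\gamma}$. Divide the layer into equal cells whose sides in the three groups of coordinates are of order $\tau$, $\sqrt\delta\rho$ and $\delta\rho$. Their number is

$$m_\delta\asymp\tau^{-(p-1)}\delta^{-(q-1)/2}\rho^{-q}.\tag{4.15}$$

In each cell $\alpha$ place a rescaled copy $\chi_\alpha$ of a fixed smooth function with values in $[0,1]$, supported inside the cell and equal to $1$ on its middle half. For a small constant $\varepsilon$ and bits $\beta_\alpha\in\{0,1\}$, set

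$$G_\beta=\varepsilon t\sum_\alpha\beta_\alpha\chi_\alpha,\qquad\Psi_\beta=\{(x,y)\in\Psi_0:F_0+G_\beta\le0\}.$$

*Verification of A1.* At points of $\Psi_0$ in layer $\delta$, the quantities $|x|$, $y_j$ and $|y|^{2/\delta}$ are bounded below. The second derivative of $F_0$ in a direction $(\xi,v)$ is therefore at least $c\mathcal Q$, where

$$\mathcal Q=\frac{|\xi|^2}{|x|^2}+\frac{h|v|^2}\delta+\frac{h\langle y,v\rangle^2}{\delta^2}.$$

Moreover $-\partial F_0/\partial x_j\ge c/|x|$ and $\partial F_0/\partial y_j\ge ch/\delta$.

Since $t/\tau^2\le1$ and $t/\rho^2\le h$, the chain rule bounds the second derivative of $G_\beta$ in absolute value by $C\varepsilon\mathcal Q$. It bounds the gradients of $G_\beta$ in $x$ and $y$ by $C\varepsilon/|x|$ and $C\varepsilon h/\delta$. For small $\varepsilon$, the function $F_0+G_\beta$ is thus convex on $\Psi_0$, nonincreasing in $x$ and nondecreasing in $y$. Hence $\Psi_\beta$ satisfies A1.

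*Verification of A5 and A6.* Because $G_\beta$ is constant along input rays,

$$\theta_\beta(x,y)=\Big(\frac{\psi(|y|^2)+G_\beta(x,y)}{A(x)}\Big)^2.\tag{4.16}$$

Consider $|y|\le1$. Assumption A6 follows from $t\tau^{-\nu}\le1$. In the first row of the table, A5 follows from $t\rho^{-\gamma}\le1$.

In the other rows either $\gamma=0$, and A5 is void, or $0<\gamma<1$. In the latter case $\psi$ is $\gamma$-Hölder on $[0,1]$, because $\sum_\delta\delta^\gamma\min(1,r/\delta)\le Cr^\gamma$. The perturbations have disjoint supports and Hölder constants at most $Ct(\delta\rho)^{-\gamma}=C(t/h)^{1-\gamma/2}\le C$. So A5 holds.

*The distributions.* Let $W$ be the convex set given by

$$x_j/x_1\in[1,2],\qquad y_j/y_1\in[1,2],\qquad x_1\le(\psi(1)+2)^2,\qquad y_1\ge1/(4\sqrt q).$$

Let $P_\beta$ have density proportional to $w(y)$ on $\Psi_\beta\cap W$. Here $w=1$ for $|y|^2\le1/2$, $w=w_\delta$ in layer $\delta$, and $w=0$ elsewhere, with

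$$w_\delta=\min\Big\{\frac{m_\delta}{nt\delta},\ c\Lambda,\ \frac1{\delta\,\#\Delta}\Big\}.\tag{4.17}$$

The normalizing constants are bounded above and below. For large model constants, A2 and A3 hold. Given $y$ and the input mix, $x_1$ has density proportional to $x_1^{p-1}$ on an interval that starts at the frontier and lies in $[c,C]$. This gives A4.

*Testing one cell.* Put $\pi_\delta=w_\delta\delta/m_\delta$, so that $nt\pi_\delta\le1$. Let $\beta$ and $\beta'$ differ in one cell of layer $\delta$. Their supports are nested, and the total variation distance between the two laws is at most $C\varepsilon t\pi_\delta\le1/(2n)$.

The observations whose coordinates lie in the middle half of this cell have mass at least $c\pi_\delta$ under $\min(P_\beta,P_{\beta'})$. By (4.16), their two possible scores differ by at least $3c_1t$, for a constant $c_1>0$.

Consider the event that unit $i$ lies in this middle half and has error greater than $c_1t$. For any estimator, its probabilities under the two hypotheses add up to at least

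$$c\pi_\delta\,(1-1/(2n))^{n-1}\ge c\pi_\delta/2.$$

Sum over units and cells, and average over $\beta$. This gives

$$\max_\beta E_\beta N(c_1t)\ \ge\ c\sum_{\delta\in\Delta}nw_\delta\delta\ \ge\ c\sum_{\delta\in\Delta}\min\Big\{\frac{m_\delta}t,\ \Lambda n\delta,\ \frac n{\#\Delta}\Big\}.\tag{4.18}$$

**Proof of Theorem 1(2).** Consider first the input model. In the first three rows of the table, (4.15) gives $m_\delta/t\asymp\delta^{-\kappa}T$. In the last row it gives $m_\delta/t\asymp T(\#\Delta)^{-1/2}$.

The middle term of the minimum in (4.18) can be dropped. Indeed, either $\delta=1/4$ and $\Lambda n\delta\ge n/4$, or $\delta\ge1/S$ and $\Lambda n\delta\ge\delta^{-\kappa}T$.

In the second row $1/\delta\asymp1+S$, in the third $\#\Delta\asymp\Phi$, and in the fourth $\#\Delta\asymp\min(\Phi,1/t)$. Substitution in (4.18) gives the stated bounds in all four rows.

For the output model take $F_0=|y|^2-A(x)$. Divide the box $x\in[1,2]^p$, $(y_j/y_1)_{j\ge2}\in[1,2]^{q-1}$ into cells with sides of order $t^{1/\bar\nu}$ and $t^{1/\bar\gamma}$ respectively. Their number is of order $tT$.

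Define $G_\beta$ as before, and multiply it by a fixed smooth cutoff in $|y|$ that vanishes below $1/4$ and equals $1$ above $1/2$. The cutoff does not affect the frontier. On $\Psi_0$ the product has first and second derivatives at most $C\varepsilon$, while $F_0$ is strongly convex and strictly monotone on its support. So A1 holds, and

$$\lambda_\beta=(A-G_\beta)^{1/2}/|y|$$

satisfies A5 and A6.

In the definition of $W$, replace the conditions on $x$ by $x\in[1,3]^p$. Use the weight $w=\min(1,T/n)$ for $x\in[1,2]^p$, and weight $1$ elsewhere. Given $x$ and the output mix, $y_1$ has density proportional to $y_1^{q-1}$ on an interval ending at the frontier. Hence $\lambda\le1+s$ has conditional probability at least $s/2$, which is A4. Assumption A2 holds as before.

Each cell has mass $\pi\asymp w/(tT)$, so $nt\pi\le C$. For small $\varepsilon$, the testing argument gives $\max_\beta E_\beta N(c_1t)\ge cnw=c\min(n,T)$. ∎

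**Proof of Theorem 2(3).** Use the input construction with a single layer, $h_\delta=1$ and $\delta\asymp\min\{1,(T/n)^{2/(q+1)}\}$. This time take $w\equiv1$, so that $P_\beta$ is uniform on the convex body $\Psi_\beta\cap W$.

Assumptions A1–A4 of the input model hold as before, and A5 and A6 are void. Since $W$ places no upper bound on outputs, every output ray reaches the frontier inside $W$. So the output version of A4 holds as well, by the argument just given.

Finally $nt\delta/m_\delta\asymp n\delta^{(q+1)/2}/T\le C$. For small $\varepsilon$ the testing argument yields the lower bound $cn\delta$, which has the order (4.3). ∎

**Proof of the Corollary.** For the upper bounds, insert Theorem 1(1) in $n^{-1}\int_0^Krt^{r-1}E\,N(t)\,dt$, with $r=1$ or $2$. For the lower bounds, note that the mean $r$-th power of the errors is at least $t^rN(t)/n$. Apply Theorem 1(2) at a tolerance with $T\Phi\asymp n$. For the inconsistency statement and for the squared input error, apply it at $t=t_0$ instead. ∎

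## 5 Conclusions

Kneip, Park and Simar (1996) argued that the accuracy of efficiency scores depends on dimension, smoothness and orientation. For the scores of the sample units, and under the assumptions of Section 3, Theorem 1 gives the exact form of this dependence outside one borderline case. Smoothness in inputs helps only beyond order two. Smoothness in outputs helps beyond order two and, for input scores, also up to the threshold $1-1/q$.

The difference between the orientations has an economic cause. Convexity and inaction limit how fast attainable output responds to input, but not how fast required input responds to output. With several outputs, units near a curved capacity limit have few comparable peers, and no estimator can make up for this.

Two questions remain open. For input scores with $q=1$ and $\gamma=0$, we have shown that a penalty exists but have not found its order. We have also not given a computationally practical estimator that attains the bounds of Theorem 1 when smoothness is exploited.

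[^1]: Candidates may be rounded down to a grid of mesh proportional to $t$. Only finitely many lists of candidates are then possible, and taking the first shortest suitable list makes the construction universally measurable in the design.
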